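# Efficient PAC Reinforcement Learning in Context-Free Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular decision processes depend on the history through a finite automaton, and they can be learned in polynomial time when its states are distinguishable. We show that finite memory is not needed for this. We consider *context-free decision processes*, where the automaton is replaced by a simple deterministic grammar and the hidden state is an unbounded stack. The agent sees neither the stack nor the pushes and pops. Our main result is that a near-optimal policy can be PAC-learned in time polynomial in the size of the grammar, the expected duration of episodes, and the inverse distinguishability of the nonterminals. As a special case, distinguishable probabilistic simple grammars are PAC-learnable from random strings. In contrast with the regular case, discounting cannot replace the bound on the duration, unless learning with errors is easy.

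## 1 Introduction

A basic question in reinforcement learning (RL) is how much of the Markov assumption can be dropped before polynomial-time learning is lost. *Regular decision processes* (RDPs) let the dynamics depend on the history through a finite automaton [Brafman and De Giacomo, 2019]. Ronca and De Giacomo [2021] proved that RDPs with distinguishable states are PAC-learnable in polynomial time. Later work improved exploration [Ronca et al., 2022] and covered offline learning [Cipollone et al., 2023; Deb et al., 2024].

All these bounds grow with the number of hidden states, as do the bounds for revealing POMDPs [Liu et al., 2022]. That number is exponential or infinite as soon as a task can be suspended for a subtask and resumed later.

Such environments call for a stack. Hahn et al. [2022] give PAC results for recursive MDPs, where the agent observes the current node and every call and return. Closest to our setting, Shibata et al. [2006] introduce simple context-free decision processes. They infer a restricted kind of grammar in the limit and then apply RL, without a polynomial PAC bound.

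We give what is, as far as we know, the first polynomial-time PAC algorithm for decision processes with an unknown, hidden stack. The agent is not told the stack symbols, which observations cause pushes and pops, or what gets pushed. We prove three results.

- A near-optimal policy can be learned in time polynomial in the size of the grammar, the duration of episodes, and the inverse distinguishability (Theorem 2). No bound on reachability or on the smallest probability is needed.
- With those two bounds, the rules can be recovered exactly, in a normal form. The policy then has a guarantee on every history, however deep its stack (Theorem 3).
- If episodes need not end and rewards are discounted instead, learning is cryptographically hard (Theorem 1).

The algorithms for RDPs identify hidden states one at a time, by the state-merging methods developed for probabilistic automata [Ron et al., 1998; Clark and Thollard, 2004; Balle et al., 2013]. Here the same stack may never occur twice, so we proceed differently. We measure a stack by the expected time it takes to empty. This height is linear in the counts of the rules applied so far, and finishing the episode gives a noisy sample of it. Once heights are known, the top of the stack is again a linear function, of features built from differences of heights. Two linear regressions therefore track the stack.

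The result also bears on grammatical inference. Simple grammars are known to be learnable with queries [Ishizaka, 1990], and in the limit when each terminal identifies its rule [Yokomori, 2003]. Guarantees from random strings rest on properties of substrings and their contexts, such as the NTS property or anchors [Clark, 2006; Shibata and Yoshinaka, 2016; Clark and Fijalkow, 2020]. Our Corollary 1 extends the PAC-learnability of distinguishable probabilistic automata to simple grammars.

All proofs are in the appendix.

## 2 Preliminaries

**Grammars.** Let $A$ and $S$ be finite sets of actions and observations, and let $\Sigma=A\times S$. A *grammar* is a tuple $\langle Q,q_0,\theta,\tau\rangle$ where: $Q$ is a finite set of *states* (nonterminals); $q_0\in Q$; $\theta(\cdot|q,a)$ is a distribution on $S$; and $\tau:Q\times\Sigma\to Q^*$. A pair $(q,as)$ is a *rule*, and it is *possible* if $\theta(s|q,a)>0$. We write $n=|Q|$, and $b\ge1$ for a bound on the length of the values of $\tau$. For $|A|=1$ this is a probabilistic simple deterministic grammar [Korenjak and Hopcroft, 1966], with productions $q\to\sigma\,\tau(q,\sigma)$.

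A *stack* is a string over $Q$, with its top on the left. The empty stack is $\mathrm{nil}$. Real functions on $Q$ are extended to stacks by summation.

**Context-Free Decision Processes.** The *context-free decision process* (CFDP) of a grammar starts with stack $\alpha_0=q_0$. If $\alpha_t=q\beta$ and the agent performs $a$, it observes $s\sim\theta(\cdot|q,a)$ and receives reward $r(as)\in[0,1]$. The stack becomes
$$\alpha_{t+1}=\tau(q,as)\,\beta .$$
The episode ends when the stack is empty, and the agent is told so. The rational-valued function $r$ is known, which loses nothing because rewards can be included in observations. We assume that every state occurs in a reachable stack.

**Policies.** A *policy* maps histories in $\Sigma^*$ to distributions on $A$. A *top policy* depends only on the top of the stack. The uniform policy $\mathrm u$ is one example. The value $V_\pi(h)$ is the expected reward from history $h$ to the end of the episode, and $V_*(h)$ is its supremum over $\pi$. A policy is *$\epsilon$-optimal* if $V_\pi\ge V_*-\epsilon$ on the empty history.

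**Regular Decision Processes.** An episodic RDP is a CFDP where $\tau$ returns $\mathrm{nil}$ on designated termination symbols and a single state otherwise. A discounted RDP becomes episodic, with the same values, if the agent stops with probability $1-\gamma$ after each step and treats that coin as part of the observation.

## 3 PAC-RL in CFDPs

The agent interacts with an unknown CFDP. As in [Ronca and De Giacomo, 2021], it may stop an episode and start a new one.

**Example 1.** Enemies of kinds $0$ and $1$ wait in a hidden line, which initially holds one enemy of kind $0$. At each step the agent picks a side $a\in\{0,1\}$, the first enemy appears on a side $s$, and the reward is one if $a\neq s$. Fix $L>1$. With probability $(1+1/L)/2$, an enemy of kind $q$ appears on side $q$ and leaves. Otherwise it appears on the other side and is replaced by two enemies: kind $0$ by $01$, and kind $1$ by $00$. The same observation is thus a pop for one kind and a push for the other. The line can be arbitrarily long, so the process is not an RDP.

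A *step* is an action or an elementary computation, including an operation on real numbers. Policies are returned as programs that choose each action in polynomial time.

**Definition 1.** An algorithm is *PAC-RL* with respect to parameters $\mathbf d$ if, for all $\epsilon,\delta\in(0,1)$, the following holds with probability at least $1-\delta$. Within $\mathrm{poly}(1/\epsilon,\ln(1/\delta),\mathbf d)$ steps it returns an $\epsilon$-optimal policy, and all policies it returns later are $\epsilon$-optimal too. It is not given $\mathbf d$.

We describe a CFDP by
$$\mathbf d=\big(|A|,\ |S|,\ n,\ b,\ L,\ 1/\mu\big),\tag{1}$$
with $L$ and $\mu$ defined next.

**Definition 2.** The *duration* $L$ is the supremum, over states $q$ and policies, of the expected number of steps needed to empty the stack $q$.

For a discounted RDP, $L=1/(1-\gamma)$. Finite duration gives exponential tails (Appendix A.1). There is an integer $\mathrm{cap}(j,\nu)=\mathrm{poly}(j,b,L,\ln(1/\nu))$ such that, under any policy, the time $T$ to empty a stack of at most $j$ states satisfies
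$$\mathbb E\big[T\cdot\mathbf 1\{T>\mathrm{cap}(j,\nu)\}\big]\le\nu.\tag{2}$$

States must be compared on traces whose probability does not depend on what lies below them. The agent may be given a set $E\subseteq\Sigma$ that contains every $\sigma$ for which some possible rule has $\tau(q,\sigma)=\mathrm{nil}$. The choice $E=\Sigma$ is always valid and needs no prior knowledge. A trace $u\in\Sigma^+$ is *local* if none of its symbols, except possibly the last, is in $E$. Under the uniform policy, the probability that the continuation from $q\beta$ begins with a local trace $u$ does not depend on $\beta$. We denote it by $\lambda(q,u)$.

**Definition 3.** The *distinguishability* is the largest $\mu\le1$ such that any two distinct states $q,q'$ satisfy $|\lambda(q,u)-\lambda(q',u)|\ge\mu$ for some local trace $u$.

For $E=\Sigma$ this compares the distributions of the next symbol. For an RDP, $E$ can be the set of termination symbols, and $\mu$ is the usual prefix distinguishability. Only states need to be separated. Distinct stacks can be arbitrarily close.

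**Example 2.** In Example 1 each step replaces an enemy by $1-1/L$ enemies on average, so the duration is $L$. Also $n=b=2$, and $\mu=1/(2L)$ for $E=\Sigma$.

In an RDP it does not matter who ends an episode. With a stack it does, because an agent that stops learns nothing about the states left on the stack.

**Theorem 1.** *Consider CFDPs of arbitrary duration, with rewards discounted by a known factor $\gamma$. If learning with errors is hard (Assumption 1 in Appendix A.2), no algorithm is PAC-RL with respect to the parameters (1) with $L$ replaced by $1/(1-\gamma)$. This holds even if $E=\Sigma$ and actions do not affect observations.*

## 4 PAC-RL via Stack Tracking

For now, suppose that upper bounds on $n,b,L,1/\mu$ are given. The other quantities are set in Table 1.

**Representing stacks linearly.** Let $\ell(q)\in[1,L]$ be the expected time to empty the stack $q$ under the uniform policy. The *height* $y_t=\ell(\alpha_t)$ is the expected remaining length of the episode under that policy. We consider times $t\le H$, so $|\alpha_t|\le bH$ and $y_t\le Y:=bHL$.

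Let $e_i$ be the rule applied at time $i$. Let $x_t$ consist of a constant $1$ and, for each rule, the number of its occurrences before time $t$. Its dimension is $d_1=1+n|\Sigma|$. Rule $(q,\sigma)$ always changes the height by $\ell(\tau(q,\sigma))-\ell(q)$. Hence
$$y_t=\langle w,x_t\rangle\quad\text{for a fixed $w$ with }\|w\|\le bL\sqrt{d_1}.\tag{3}$$

Next, define $\psi:\mathbb R\to\mathbb R^{m+1}$ by
$$\psi_j(y)=\binom mj^{1/2}\cos^j\!\Big(\frac{\pi y}{2Y}\Big)\sin^{m-j}\!\Big(\frac{\pi y}{2Y}\Big),\qquad 0\le j\le m.$$
By the binomial theorem, $\langle\psi(y),\psi(y')\rangle=K(y-y')$, where $K(y)=\cos^m(\pi y/2Y)$ is a narrow bump at zero. Given estimates $\hat y_i$ of the heights, let
$$\phi_t=\Big(\psi(\hat y_t-\hat y_0),\ \Big(\sum_{i<t:\ e_i=e}\psi(\hat y_t-\hat y_i)\Big)_{e\in Q\times\Sigma}\Big).$$
Both $x_t$ and $\phi_t$ have Euclidean norm at most $H+1$. Lemma 1 shows that every function of the top state is almost linear in $\phi_t$.

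**Regression with abstention.** The features mention earlier top states, so one wrong answer could spoil all later ones. We therefore use regression that may decline to answer, following Strehl and Littman [2007]. A *regressor* with parameters $(d,R,\epsilon,\delta)$ has threshold $\kappa$ and tolerance $\xi$ given by
$$\kappa=\frac{\epsilon^2}{72\,d^2R^3(1+\ln(1/\delta))},\qquad \xi=\frac{\epsilon\kappa}{6dR}.$$
It stores examples $(x^i,z^i)\in\mathbb R^d\times\mathbb R$ and keeps $U=I+\sum_ix^i(x^i)^\top$. On input $x$ it answers $x^\top U^{-1}\sum_iz^ix^i$ if $x^\top U^{-1}x\le\kappa^2$, and abstains otherwise. An input is stored only when the regressor abstains on it.

**Tracking algorithm.** Algorithm 1 uses a regressor Height, and one regressor Signature$_u$ for each local trace $u$ of length at most $k=\lceil L/\mu\rceil$. The latter share their inputs, so they abstain together. Those whose trace was never observed answer zero and need not be represented.

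The algorithm also keeps a list of *prototypes*. Their indices, called *labels*, stand for states in the features. To *probe* is to act uniformly for $R_1$ steps, or until the episode ends, and then stop.

> **Algorithm 1** Track, called at times $t=0,\dots,H$ of an episode
>
> 1. If Height abstains on $x_t$: probe, store $x_t$ with the number of steps of the probe, and **abstain**.
> 2. Let $\hat y_t$ be its answer. If $\hat y_t<1/2$, **return** "empty".
> 3. If the Signature regressors abstain on $\phi_t$: probe, store $\phi_t$ in each Signature$_u$ with the indicator that the probe began with $u$, and **abstain**.
> 4. Let $\hat\lambda$ be the vector of their answers. If a prototype is within $\mu/2$ of $\hat\lambda$ in the supremum norm, **return** its label.
> 5. Add $\hat\lambda$ to the prototypes, probe, and **abstain**. If there were already $n$ prototypes, fail instead.

**PAC-RL algorithm.** Tracking reveals the top state but not $\tau$, so we plan with quantities that can be observed. Let $M_a(q,q')$ be the expected number of occurrences of $q'$ in $\tau(q,as)$, for $s\sim\theta(\cdot|q,a)$. For a top policy $\pi$, let
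$$M_\pi(q,\cdot)=\sum_a\pi(a|q)M_a(q,\cdot),\qquad \Gamma_\pi=(I-M_\pi)^{-1}.$$
Row $q$ of $\Gamma_\pi$ gives the expected number of times each state is on top while the stack $q$ is emptied. Define the row vectors
$$g=\Gamma_{\mathrm u}(q_0,\cdot),\qquad D(q,a)=(M_a-M_{\mathrm u})(q,\cdot)\,\Gamma_{\mathrm u}.$$
Thus $D(q,a)$ is the change in expected future counts caused by playing $a$ once at $q$ during uniform play. It does not depend on the states below $q$.

Suppose we have estimates $\hat g$, and $\hat D,\hat\theta$ for a set $\mathcal K$ of *known* states. Let $\hat r(q,a)=\sum_s\hat\theta(s|q,a)r(as)$. We solve the following linear program in variables $\omega(q,a)\ge0$, where $\bar\omega(q)=\sum_a\omega(q,a)$:
$$\begin{aligned}\text{maximise }\ &\textstyle\sum_{q\in\mathcal K,a}\omega(q,a)\hat r(q,a)+L\sum_{q\notin\mathcal K}\bar\omega(q)\\ \text{subject to }\ &\textstyle\big\|\bar\omega-\hat g-\sum_{q\in\mathcal K,a}\omega(q,a)\hat D(q,a)\big\|_1\le2L\nu,\\ &\|\omega\|_1\le L,\qquad \omega(q,a)=\bar\omega(q)/|A|\ \text{ for }q\notin\mathcal K.\end{aligned}\tag{4}$$
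The bonus for unknown states is the optimism of R-max [Brafman and Tennenholtz, 2002].

> **Algorithm 2** Reinforcement Learning
>
> 1. Play $N$ uniform episodes up to time $H$, calling Track. Let $\hat g$ be the average vector of label counts. Set $\mathcal K=\emptyset$.
> 2. Solve (4). Let $\pi(a|q)=\omega(q,a)/\bar\omega(q)$, or uniform if $\bar\omega(q)=0$.
> 3. Play episodes up to time $H_0$, applying $\pi$ to the labels. An episode is *interrupted* if Track abstains or returns a label outside $\mathcal K$. Continue until an interruption, or until $N'$ episodes have been played.
> 4. If there was no interruption, **return** the policy of Line 3 with the memory of Track frozen. It acts uniformly after an interruption and from time $H_0$ on.
> 5. If a label $q\notin\mathcal K$ caused the interruption at time $t$, act uniformly up to time $H$, still calling Track. Record for $q$ the first symbol $a's'$ and the vector $c$ of counts of the labels returned after time $t$.
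> 6. If $q$ now has $N$ records, add it to $\mathcal K$. Let $\hat\theta(s|q,a)$ be the average of $|A|\mathbf 1\{a's'=as\}$, and $\hat D(q,a)$ the average of $(|A|\mathbf 1\{a'=a\}-1)\,c$.
> 7. Go to Line 2.

If Track fails or misreports whether the episode has ended, or if (4) is infeasible, the algorithm returns the uniform policy.

## 5 PAC Analysis

To dispense with the given bounds, we run Algorithm 2 for $j=1,2,\dots$ with $n=b=L=1/\mu=j$ and confidence parameter $\delta/2^j$.

**Theorem 2.** *The resulting algorithm is PAC-RL for CFDPs with respect to the parameters (1).*

| Quantity | Definition |
|---|---|
| *Algorithm 1* | *given a horizon $H$ and a confidence parameter $\delta'$* |
| Signature$_u$ | parameters $\big((m+1)d_1,\ 2Yd_1,\ \mu/10,\ \delta'/(2(\lvert\Sigma\rvert+1)^k)\big)$, with tolerance $\xi_2$ |
| $m$ | least positive integer with $bHe^{-m/Y^2}\le\xi_2/2$ |
| $\zeta$ | $\xi_2/(32bHm)$ |
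| Height | parameters $(d_1,R_1,\zeta,\delta'/2)$, with tolerance $\xi_1$ |
| $R_1$ | least integer with $R_1\ge\max(2Yd_1,\ k,\ \mathrm{cap}(bH,\xi_1))$ |
| *Algorithm 2* | *with $\delta'=\delta/3$, and $B$ as in Lemma 3* |
| $\nu$ | $\epsilon/(20bL^3)$ |
| $H_0$ | $\mathrm{cap}(1,\epsilon/(4L))$ |
| $H$ | $H_0+\mathrm{cap}(bH_0,\nu/(3\lvert A\rvert))$ |
| $p_0$ | $\epsilon/(4LH_0)$ |
| $N$ | $\big\lceil 3\lvert A\rvert HB/\nu+18\big(\lvert A\rvert H(n+\lvert S\rvert)/\nu\big)^2\ln\big(12n\lvert A\rvert(n+\lvert S\rvert)/\delta\big)\big\rceil$ |
| $N'$ | $\big\lceil\ln\big(3(B+nN+1)/\delta\big)/p_0\big\rceil$ |

*Table 1: Settings of the two algorithms.*

The definitions of $m$ and $R_1$ are implicit. They have polynomial solutions because $1/\xi_2$ is polynomial in $m$, and $\mathrm{cap}(bH,\xi_1)$ is polylogarithmic in $R_1$.

The first lemma is the central one. Picture each state on the stack as a bump placed at its height. A rule adds and removes bumps at fixed offsets from the current height, whatever lies below. Reading the sum of all these changes at the current height gives the top state, without ever matching a pop to its push.

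**Lemma 1.** *For every $f:Q\to[0,1]$ there is a vector $w_f$ with $\|w_f\|\le2b\sqrt{d_1}$ and the following property. If a history of length $t\le H$ leads to top state $q$, and $|\hat y_i-y_i|\le\zeta$ for all $i\le t$, then*
$$|\langle w_f,\phi_t\rangle-f(q)|\le bHe^{-m/Y^2}+16bHm\zeta\le\xi_2 .$$

A regressor abstains rarely, and it tolerates an error of this size in the linear model.

**Lemma 2.** *Let $R\ge1$. Suppose a regressor with parameters $(d,R,\epsilon,\delta)$ receives adaptively chosen inputs of norm at most $R$ and responses in $[0,R]$. Then it stores at most $4d^2R^2/\kappa^4$ examples. With probability at least $1-\delta$, the following holds at all times and for all $w$ with $\|w\|\le R$. If the conditional mean of each stored response $z^i$ was within $\xi$ of $\langle w,x^i\rangle$, then the answer on any input $x$, when one is given, is within $\epsilon$ of $\langle w,x\rangle$.*

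Correct labels give accurate heights, and accurate heights give the next label exactly, so errors do not accumulate. Call the memory of Track *sound* if its labels can be identified with distinct states so that the following holds. Along every possible history of length at most $H$, and until the first abstention, all outputs are correct and $|\hat y_t-y_t|\le\zeta$.

**Lemma 3.** *However actions are chosen outside probes, Track abstains at most $B=\mathrm{poly}(\mathbf d,H,\ln(1/\delta'))$ times in total. With probability at least $1-\delta'$, it never fails and its memory is always sound.*

We turn to planning. For a top policy $\pi$, let $\omega_\pi(q,a)$ be the expected number of times in an episode that $a$ is played with $q$ on top. Let
$$\mathrm{res}(\omega)=\bar\omega-g-\sum_{q,a}\omega(q,a)D(q,a).$$
The next lemma is a vector form of the performance difference identity [Kakade and Langford, 2002], with a robust converse.

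**Lemma 4.** *For every top policy $\pi$, $\mathrm{res}(\omega_\pi)=0$. If $\omega(q,a)=\bar\omega(q)\pi(a|q)$ for all $q,a$, then $\|\omega-\omega_\pi\|_1\le2bL\|\mathrm{res}(\omega)\|_1$.*

The coefficients of (4) are accurate because the unknown lower part of the stack cancels in Line 6.

**Lemma 5.** *Outside an event of probability $\delta/3$, if Track is always sound, then $\hat g$ and all $\hat D(q,a)$ and $\hat\theta(\cdot|q,a)$ with $q\in\mathcal K$ are within $\nu$ of their true values in the $L_1$-norm.*

Finally, the current policy is either interrupted often or near-optimal.

**Lemma 6.** *Suppose Track is sound and the estimates are as in Lemma 5. Then (4) is feasible. If the policy of Line 3 is interrupted with probability at most $p_0$, it is $\epsilon$-optimal.*

There are at most $B+nN$ interruptions, and Theorem 2 follows. With a single action the algorithm only reads independent strings, which gives the following.

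**Corollary 1.** *Probabilistic simple deterministic grammars can be learned from independent strings, to total variation distance $\epsilon$ and with confidence $1-\delta$, in time $\mathrm{poly}(1/\epsilon,\ln(1/\delta),\mathbf d)$, given bounds on $\mathbf d$. The hypothesis can be sampled and evaluated in polynomial time.*

## 6 Exploiting Reachability

The policy of Theorem 2 is near-optimal from the start of an episode. Ronca and De Giacomo [2021] obtain near-optimality on every history, at the price of two further parameters. Analogous parameters let us recover the rules themselves.

A grammar is not determined by its process: if $q$ always lies on top of $q'$, the push of $q'$ can be postponed. Call a grammar *reduced* if each state either forms a reachable stack by itself, or is the top of two reachable stacks with different second states. Every RDP is reduced. The following normal form is akin to the onward form of transducers [Oncina et al., 1993].

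**Lemma 7.** *Every CFDP of finite duration has a reduced grammar with the same states, the same $\theta$, and the same top state after every possible history. Its rules have length at most $nb$ and its duration is at most $nbL$. The set $E$ remains valid, with the same $\mu$.*

Let $\eta$ be the least non-zero value of $\theta$. Let $\rho$ be the least non-zero probability, over $q\in Q$ and $q'\in Q\cup\{\mathrm{nil}\}$, that a uniform episode at some time has $q$ on top and $q'$ directly below it.

**Theorem 3.** *Consider a CFDP with a reduced grammar, and suppose bounds on $\mathbf d,1/\rho,1/\eta$ are given. In $\mathrm{poly}(1/\epsilon,\ln(1/\delta),\mathbf d,1/\rho,1/\eta)$ steps and with probability at least $1-\delta$, an agent can find $q_0$ and the value of $\tau$ on all possible rules, up to a renaming of states. It also finds a top policy $\pi$ such that*
$$V_\pi(h)\ge V_*(h)-\epsilon|\alpha|$$
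*for every possible history $h$, where $\alpha$ is the stack after $h$.*

Values add up along the stack, so the loss is $\epsilon$ per pending state. In an RDP we have $|\alpha|\le1$.

## 7 Discussion

We have shown that polynomial-time RL extends from finite automata to a class of processes with unbounded hidden memory.

**Example 3.** The process of Example 1 is learned in time polynomial in $L$. The gain is exponential even without recursion. Consider a process that emits $j$ fair bits, each with its index, and then repeats the bits in reverse order. Its grammar has $j+2$ states and constant distinguishability. Its matrix of probabilities of first and second halves is diagonal with $2^j$ non-zero entries, so every RDP or POMDP for it has at least $2^j$ states.

Two restrictions of the model cannot simply be dropped. The first is finite duration, by Theorem 1. The second is that a pop returns no value. If a control state could survive pops, even planning would be NP-hard. To see this, let the agent push a truth assignment. The environment then draws a random clause and checks it while popping, with reward one if it is satisfied. Inverse-polynomial accuracy would solve satisfiability.

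Our height is a probabilistic version of the length of a shortest generated word, a standard tool for simple grammars since Korenjak and Hopcroft [1966]. Linear equations in symbol counts appear in [Yokomori, 2003]. The sum of bumps in Lemma 1 resembles the embedding of Magnus [1939].

The degree of our polynomial is large, and we have not tried to reduce it. We leave open whether distinguishing traces of more than one symbol can be exploited when no set $E\neq\Sigma$ is known.

## A Proofs

### A.1 Consequences of Finite Duration

These facts are standard for recursive processes with one exit [Brázdil et al., 2015; Etessami et al., 2019]. We include the short arguments.

Let $\Lambda(q)\in[1,L]$ be the supremum over policies of the expected time to empty $q$. A policy may play $a$ and then nearly maximise the time spent on each pushed state in turn. Hence
$$M_a\Lambda\le\Lambda-\mathbf 1\le(1-1/L)\Lambda\quad\text{for every }a.\tag{5}$$
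It follows that $\Gamma_\pi=\sum_iM_\pi^i$ is non-negative and that $\Gamma_\pi\mathbf 1\le\Lambda$. So its row sums are at most $L$, and $\|\omega_\pi\|_1\le L$.

By (5), the process $t+\Lambda(\alpha_t)$ stopped at $T$ is a supermartingale under every policy. Given the past, each increment lies in an interval of length $bL$. From a stack of at most $j$ states, the Azuma–Hoeffding inequality gives
$$\Pr(T>t)\le e^{-t/(2b^2L^2)}\qquad\text{for }t\ge2jL.$$
Summing, $\mathbb E[T\mathbf 1\{T>t\}]\le(t+1+2b^2L^2)e^{-t/(2b^2L^2)}$. This proves (2).

Let $r_a(q)=\sum_s\theta(s|q,a)r(as)$. By (5), the map $V\mapsto\max_a(r_a+M_aV)$ is a contraction in the supremum norm weighted by $\Lambda$. Its fixed point $V_*$ satisfies $0\le V_*\le\Lambda$. The collected reward plus $V_*(\alpha_t)$ is a supermartingale with bounded increments under every policy, and a martingale under the greedy top policy. By optional stopping, the optimal value of a stack $\alpha$ is $V_*(\alpha)$, and the greedy policy attains it.

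### A.2 Proof of Theorem 1

Auxiliary notation in this proof is local to it. Let $m$ be large, let $C=m^{10}$, and let $p$ be the least prime above $4C$, so that $p\le8C$. Let $\chi$ be the centred Gaussian of standard deviation $p/20$, rounded to an integer. We assume hardness of learning with errors [Regev, 2009] in its binary-secret form, for which see [Brakerski et al., 2013].

**Assumption 1.** Let $w$ be uniform in $\{0,1\}^m$. No polynomial-time algorithm distinguishes with constant advantage between samples $(v,\langle v,w\rangle+e\bmod p)$, with $v$ uniform in $\mathbb Z_p^m$ and $e\sim\chi$, and uniform samples from $\mathbb Z_p^{m+1}$.

We hide $w$ in a delay, followed by a signal that has almost no energy at the frequencies that would expose the delay. The construction of the signal is in the spirit of [Borwein and Erdélyi, 1997], and the resampling step follows an idea of Gupte et al. [2022].

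**The signal.** Write $\mathsf e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. Call $k\in\mathbb Z_p$ *bad* if $\|dk/p\|\le m^{-4}$ for some integer $1\le d\le m^2$. There are at most $m^2(2p/m^4+1)\le17m^8$ bad values.

For $f$ supported in $\{0,\dots,C\}$, let $\hat f(k)=\sum_uf(u)\,\mathsf e(-ku/p)$. Cover the square $[-p,p]^2\subset\mathbb C$ by at most $2^{4m}$ cells of side $2^{-m}$. There are $2^{C+1}>2^{68m^9}$ functions with values in $\{0,1\}$, so two of them have $\hat f(k)$ in the same cell for every bad $k$. A translate of their difference is a function $f:\mathbb Z\to\{-1,0,1\}$ such that:

- its support has minimum $0$ and maximum $h\le C$;
- $|\hat f(k)|\le2^{1-m}$ for all bad $k$.

Let $m'=\lceil p^2/m^3\rceil$, and let $e'\in\mathbb Z^m$ have independent coordinates distributed as $\mathrm{Bin}(2m',1/2)-m'$. Put
$$\kappa=\mathbb E\,\mathsf e\big(-(\langle e',w\rangle+e)/p\big).$$
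This number is real by symmetry. Since $\cos x\ge1-x^2/2$, it is at least $1-2\pi^2(m^{-2}+1/100)\ge1/2$.

**The process.** The actions are $\pm1$, and $\gamma=1-1/p$. The states are $q_0,X_1,\dots,X_C,Z,U_0,\dots,U_{3h}$. Let $W=Z^{mp}$. We read $X_{C+1}$ as $\mathrm{nil}$ and $U_{3h+1}$ as $W$.

- State $q_0$ emits a start symbol and becomes $X_1U_0$.
- State $X_i$ emits $i$ and a fair bit. It becomes $X_{i+1}Z$ if both the bit and $w_{\lceil i/m^9\rceil}$ are $1$, and $X_{i+1}$ otherwise.
- With probability $1-1/p$, states $Z$ and $U_u$ emit a blank. Then $Z$ becomes $\mathrm{nil}$ and $U_u$ becomes $U_{u+1}$.
- Otherwise they emit a *signal* $(j,y)$ and become $W$. Here $j$ is uniform in $\{0,\dots,2h\}$. The sign $y=\pm1$ has mean $0$ for $Z$, and mean $(\kappa/p)f(u-j)$ for $U_u$.

The reward is one on a signal whose sign equals the action, and zero otherwise.

The integer vectors $(f(u-j))_{0\le j\le2h}$, for $0\le u\le3h$, are non-zero and distinct. Indeed, for $u\le2h$ the last non-zero entry is at $j=u$, and some non-zero entry has $j\le h$. For $u>2h$ the first non-zero entry is at $j=u-h>h$. Hence $\mu\ge1/(8p^3)$ with $E=\Sigma$, and all the parameters are polynomial in $m$.

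The value of a policy is a constant plus its *advantage*, defined as the expected discounted sum of $ay/2$ over the signals. Consider playing $f(0)$ when $U_0$ is on top, and uniformly otherwise. Its advantage is at least
$$\frac12\Big(1-\frac1p\Big)^{3C+1}\frac1p\cdot\frac{\kappa}{p(2h+1)}\ \ge\ \frac1{16p^3}.$$

The probability that a single $Z$ is ever removed is the least non-negative fixed point of $z\mapsto1-1/p+z^{mp}/p$. This map does not increase $1-1/(2p)$, so the probability is at most $1-1/(2p)$. Thus $W$ is removed with probability at most $e^{-m/2}$.

Up to that error, an episode has the following form. Let $x\in\mathbb Z^m$ list the sums of the $m$ blocks of $m^9$ bits, and let $c=\langle w,x\rangle$. After the bits the stack is $Z^cU_0$, and each further step is a signal with probability $1/p$. If the first signal comes after $t$ blanks, its sign has mean $(\kappa/p)f(t-j-c)$. All later signs are fair.

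**Simulation.** We generate such an episode without knowing $w$. Draw $t$, $j$, and a uniform $k\in\mathbb Z_p$. If $t>4C$ or $k$ is bad, use fair bits and a fair sign. Otherwise take a sample $(v,s)$ and proceed as follows.

1. Draw $(x,e')$ from their product distribution, conditioned on $kx+e'\equiv v\pmod p$. This can be done coordinate by coordinate in polynomial time.
2. Draw the bits uniformly subject to having block sums $x$.
3. Draw the first sign with mean $\frac1p\mathrm{Re}\big[\hat f(k)\,\mathsf e\big((k(t-j)-s)/p\big)\big]\in[-1,1]$.

Under the product distribution, the Fourier coefficient of $kx_i+e'_i$ at a frequency $d$ with $0<|d|\le p/2$ has modulus
$$|\cos(\pi dk/p)|^{m^9}\,|\cos(\pi d/p)|^{2m'}.$$
Recall that $|\cos\pi z|\le e^{-\|z\|^2}$. If $k$ is not bad, the first factor is at most $e^{-m}$ for $|d|\le m^2$, and the second is at most $e^{-m}$ for $|d|>m^2$. So each residue has probability within $e^{-m}$ of $1/p$. Hence the pair drawn in Step 1 is well defined, and is within $mpe^{-m}$ of the product distribution in total variation.

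For a genuine sample, $s\equiv kc+\langle e',w\rangle+e$. Replace the law of $(x,e')$ by the product distribution, and average over $k,e',e$. For $t\le4C$, the mean of the sign given $x,t,j$ is
$$\frac{\kappa}{p^2}\sum_{k\text{ not bad}}\mathrm{Re}\big[\hat f(k)\,\mathsf e(k(t-j-c)/p)\big]=\frac\kappa pf(t-j-c)\pm2^{1-m}.$$
Fourier inversion applies because $t-j-c\in[-3C,4C]$ and $p>4C$, so reduction modulo $p$ does not change the value of $f$. For $t>4C$ we have $f(t-j-c)=0$, and a fair sign is correct. Each simulated episode is therefore within $2^{-\Omega(m)}$ of a real one.

For a uniform sample, $s$ is independent of the rest. The sign is then fair, and every policy has advantage zero.

Now run a PAC-RL algorithm on the simulation, with $\epsilon=1/(32p^3)$ and $\delta=1/10$, for its polynomial number of steps. Estimate the advantage of its last policy within $\epsilon/3$ on polynomially many fresh truncated episodes. Accept if there is such a policy and the estimate exceeds $\epsilon/2$. This test accepts genuine samples with probability at least $0.9-o(1)$ and uniform samples with probability $o(1)$, contradicting Assumption 1. ∎

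### A.3 Proof of Lemma 1

We have $K(0)=1$, and $K$ is $2m$-Lipschitz. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we also have $0\le K(y)\le e^{-m/Y^2}$ for $1\le|y|\le Y$.

In a stack $\alpha=q^1\cdots q^j$, let the *position* of $q^i$ be $P_i=\ell(q^i\cdots q^j)$. Define
$$F(\alpha,z)=\sum_if(q^i)K(z-P_i).$$
In $\alpha_t$ the top has position $y_t$, and every other position is lower by an amount in $[1,Y]$. Hence
$$|F(\alpha_t,y_t)-f(q)|\le bHe^{-m/Y^2}.\tag{6}$$

Suppose rule $e=(q',\sigma)$, with $\tau(e)=u^1\cdots u^j$, is applied at time $i$. The states below the top keep their positions. State $q'$ is removed from position $y_i$. Each $u^l$ is placed at position $y_i+o_l$, where $o_l=\ell(u^l\cdots u^j)-\ell(q')$ depends only on $e$ and $l$. Therefore
$$F(\alpha_{i+1},z)-F(\alpha_i,z)=\langle w_e,\psi(z-y_i)\rangle,\qquad w_e=\sum_lf(u^l)\psi(o_l)-f(q')\psi(0).$$
Also $F(\alpha_0,z)=\langle w_0,\psi(z-y_0)\rangle$ with $w_0=f(q_0)\psi(0)$. Let $w_f=(w_0,(w_e)_e)$. Each of its $d_1$ blocks has norm at most $b+1\le2b$. Telescoping at $z=y_t$ gives
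$$F(\alpha_t,y_t)=\langle w_0,\psi(y_t-y_0)\rangle+\sum_{i<t}\langle w_{e_i},\psi(y_t-y_i)\rangle .$$
Replacing the heights by their estimates turns the right-hand side into $\langle w_f,\phi_t\rangle$. That side consists of at most $(H+1)(b+1)\le4bH$ values of $K$, with coefficients in $[-1,1]$, and each argument moves by at most $2\zeta$. The total change is at most $16bHm\zeta$. Together with (6) and Table 1, this proves the lemma. ∎

### A.4 Proof of Lemma 2

Suppose $J$ examples are stored. Each multiplied $\det U$ by at least $1+\kappa^2$, and $\det U\le(1+JR^2)^d$. Using $\ln(1+z)\le\sqrt z$, we get $J\kappa^2/2\le dR\sqrt J$. Thus $\sqrt J\le2dR/\kappa^2$, which is the first claim. It also gives
$$\ln\det U\le4d\ln(2dR/\kappa)\le8d^2R/\kappa .$$

Let $\eta^i$ be $z^i$ minus its conditional mean. It is conditionally $(R/2)$-sub-Gaussian. For such noise and predictable inputs, Theorem 1 of [Abbasi-Yadkori et al., 2011] states that with probability at least $1-\delta$, at all times,
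$$\Big\|\sum_i\eta^ix^i\Big\|_{U^{-1}}\le\frac R2\sqrt{\ln\det U+2\ln(1/\delta)}.$$
This event does not involve $w$. Write $z^i=\langle w,x^i\rangle+\beta^i+\eta^i$, with $|\beta^i|\le\xi$. The error of the answer on $x$ is
$$x^\top U^{-1}\Big(-w+\sum_i\beta^ix^i+\sum_i\eta^ix^i\Big).$$
Since $\|x\|_{U^{-1}}\le\kappa$, the Cauchy–Schwarz inequality bounds the three terms as follows.

- The first is at most $\kappa R\le\epsilon/3$.
- The second is at most $\xi\sqrt J\big(\sum_i(x^\top U^{-1}x^i)^2\big)^{1/2}\le\xi\sqrt J\kappa\le\epsilon/3$.
- The third is at most $\big(2d^2R^3(1+\ln(1/\delta))\kappa\big)^{1/2}=\epsilon/6$. ∎

### A.5 Proof of Lemma 3

Every abstention stores an example or a prototype. So we can take $B$ to be $n$ plus the two bounds from Lemma 2.

If $\lambda(q,u)\ge\mu$, emptying $q$ takes at least $|u|$ steps with probability at least $\mu$. Markov's inequality gives $|u|\le L/\mu$. Hence the *signatures* $\lambda(q,\cdot)$, restricted to local traces of length at most $k$, are pairwise at distance at least $\mu$.

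With probability at least $1-\delta'$, the event of Lemma 2 holds for Height and for all the Signature regressors, of which there are at most $(|\Sigma|+1)^k$. On this event we prove the following invariant, by induction on the changes to the memory.

1. The prototypes are within $\mu/5$ of the signatures of distinct states, with which we identify their labels.
2. Each example of Height has conditional mean within $\xi_1$ of the linear function (3).
3. Each example of Signature$_u$ has conditional mean within $\xi_2$ of the linear function given by Lemma 1 for $f=\lambda(\cdot,u)$.

Coordinates of labels not yet in use are zero in all inputs, so adding a label does not affect conditions 2 and 3 for earlier examples.

Assume the invariant, and consider any possible history. Suppose that the labels before time $t$ are correct and the heights before time $t$ are $\zeta$-accurate. Then $x_t$ is correct.

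If Height abstains, the response is $\min(T,R_1)$, where $T$ is the remaining time and has mean $y_t$. By (2), the new example satisfies condition 2. If Height answers, then $|\hat y_t-y_t|\le\zeta<1/2$ by Lemma 2. A non-empty stack has height at least one, so Line 2 detects emptiness correctly.

Now let $q$ be the top state. Lemma 1 applies to $\phi_t$. If the Signature regressors abstain, the response for $u$ has mean $\lambda(q,u)$, so the new examples satisfy condition 3. If they answer, then $\hat\lambda$ is within $\mu/10+\xi_2\le\mu/5$ of the signature of $q$. It is then within $2\mu/5$ of the prototype of $q$, if there is one, and at distance at least $3\mu/5$ from every other prototype. So Line 4 returns the correct label, or Line 5 adds the first prototype for $q$ and preserves condition 1.

Induction on $t$ shows that the memory is sound and that its next change preserves the invariant. Condition 1 also rules out failure. ∎

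### A.6 Proof of Lemma 4

Let $\iota$ be the indicator row vector of $q_0$, so that $\bar\omega_\pi=\iota\Gamma_\pi$ and $g=\iota\Gamma_{\mathrm u}$. Then
$$\mathrm{res}(\omega)(I-M_{\mathrm u})=\bar\omega(I-M_{\mathrm u})-\iota-\bar\omega(M_\pi-M_{\mathrm u})=(\bar\omega-\bar\omega_\pi)(I-M_\pi).$$
The first claim follows because $I-M_{\mathrm u}$ is invertible. For the second, multiply on the right by $\Gamma_\pi$. The absolute row sums of $I-M_{\mathrm u}$ are at most $2b$, those of $\Gamma_\pi$ are at most $L$, and $\|\omega-\omega_\pi\|_1=\|\bar\omega-\bar\omega_\pi\|_1$. ∎

### A.7 Proof of Lemma 5

Consider a record taken from stack $q\beta$ at time $t\le H_0$. Let $c_\infty$ count the true top states after time $t$ if uniform play were continued to the end. Let $c_\beta$ count the states in $\beta$. Given the past and $a'=a$, the mean of $c_\infty$ is $(M_a(q,\cdot)+c_\beta)\Gamma_{\mathrm u}$. Hence
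$$\mathbb E\big[(|A|\mathbf 1\{a'=a\}-1)\,c_\infty\ \big|\ \text{past}\big]=(M_a-M_{\mathrm u})(q,\cdot)\,\Gamma_{\mathrm u}=D(q,a),$$
whatever $\beta$ is.

Let $c_H$ be the true counts up to time $H$. They are defined even when Track abstains, because probes are uniform and $R_1\ge H$. There are three sources of error, each measured in the $L_1$-norm.

- Replacing $c_\infty$ by $c_H$ changes each conditional mean by at most $\nu/3$, by (2) and the choice of $H$.
- The terms built from $c_H$ have coordinates in $[-|A|H,|A|H]$. By the Azuma–Hoeffding inequality, a coordinate of their average deviates from the average of its conditional means by more than $\nu/(3(n+|S|))$ with probability at most $\delta/(6n|A|(n+|S|))$. Otherwise these deviations total at most $\nu/3$.
- If Track is sound, then $c=c_H$ in all but at most $B$ records. Those records change the average by at most $|A|HB/N\le\nu/3$.

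The same argument applies to $\hat g$. For $\hat\theta$ only the second source is present. A union bound over at most $2n|A|(n+|S|)$ coordinates completes the proof. ∎

### A.8 Proof of Lemma 6

We identify labels with states. Unused labels are matched with the remaining states, after padding $Q$ with states that are never pushed and pop at once. Let $r^+(q,a)$ equal $r_a(q)$ for $q\in\mathcal K$, and $L$ otherwise. On feasible points, the objective of (4) is within $L\nu$ of $\langle\omega,r^+\rangle$. Since $\sum_aD(q,a)=0$, states where play is uniform contribute nothing to the sum in $\mathrm{res}$.

Let $\pi'$ be greedy for $V_*$ on $\mathcal K$ and uniform elsewhere. Because $0\le V_*\le L$, we have $V_*\le r^+_{\pi'}+M_{\pi'}V_*$. Therefore $V_*\le\Gamma_{\pi'}r^+_{\pi'}$, and in particular $V_*(q_0)\le\langle\omega_{\pi'},r^+\rangle$. By Lemma 4, the estimated residual of $\omega_{\pi'}$ has norm at most $(1+L)\nu\le2L\nu$, so $\omega_{\pi'}$ is feasible. Hence the solution $\omega$ satisfies
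$$\langle\omega,r^+\rangle\ge V_*(q_0)-2L\nu .$$
Moreover $\|\mathrm{res}(\omega)\|_1\le4L\nu$, so Lemma 4 gives $\|\omega-\omega_\pi\|_1\le8bL^2\nu$. Thus
$$\langle\omega_\pi,r^+\rangle\ge V_*(q_0)-10bL^3\nu=V_*(q_0)-\epsilon/2.$$

Consider an ideal episode in which $\pi$ is applied to the true top state until the end, and steps at unknown states pay $L$. Its expected total is $\langle\omega_\pi,r^+\rangle$. Couple it with an episode of the actual policy. By soundness, the two agree until an interruption or time $H_0$. Let $\mathcal B$ be the event that there is an interruption or that the ideal length $T$ exceeds $H_0$. Then
$$\mathbb E[T\mathbf 1_{\mathcal B}]\le\mathbb E[T\mathbf 1\{T>H_0\}]+H_0p_0\le\epsilon/(2L).\tag{7}$$
Outside $\mathcal B$ the two episodes pay the same. On $\mathcal B$ the ideal one pays at most $LT$, and the actual one at least zero. So the actual value is at least $\langle\omega_\pi,r^+\rangle-\epsilon/2\ge V_*(q_0)-\epsilon$. ∎

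### A.9 Proofs of Theorem 2 and Corollary 1

Every interruption is an abstention or adds a record. So Line 3 is executed at most $B+nN+1$ times, each with at most $N'$ episodes of at most $H+R_1$ actions. The regressions and the linear program have polynomial size. Hence Algorithm 2 halts in time polynomial in the bounds it is given, whether or not they are valid.

Suppose they are valid. The conclusions of Lemmas 3 and 5 fail with probability at most $2\delta/3$. During one execution of Line 3, the policy and the memory of Track are fixed. If the probability of an interruption exceeds $p_0$, then $N'$ episodes pass without one with probability at most $e^{-p_0N'}$. Over all executions this has probability at most $\delta/3$. In the remaining cases the returned policy is $\epsilon$-optimal, by Lemma 6.

The bounds are valid in every round $j\ge\max(n,b,L,1/\mu)$. The first such round ends after polynomially many steps, and the failure probabilities $\delta/2^j$ sum to at most $\delta$. This proves Theorem 2.

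For the corollary, note that $\hat\theta(\cdot|q)$ is an empirical distribution when $|A|=1$. The hypothesis runs the frozen Track on its own output and draws each symbol from $\hat\theta$ at the current label. It halts on "empty", on an interruption, or at time $H_0$. The probability of a string is the corresponding product.

Couple the hypothesis with the true process step by step. The two strings are equal unless $\mathcal B$ occurs or some step disagrees. By (7) and $T\ge1$, the first has probability at most $\epsilon/2$. The second has probability at most $L\nu/2\le\epsilon/2$. ∎

### A.10 Proof of Lemma 7

Let $c(q)$ be the longest common prefix of all $\beta$ such that $q\beta$ is reachable. Call $q\,c(q)$ the *block* of $q$. Every state can be removed, so every suffix of a reachable stack is reachable. Therefore each reachable stack splits uniquely into blocks, reading from the top.

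Fix a possible rule $(q,\sigma)$. Let $\mathcal C$ be the set of all $\beta$ such that $q\,c(q)\beta$ is reachable. Its members have no non-empty common prefix. For each of them, $\tau(q,\sigma)c(q)\beta$ is reachable, and its blocks that start inside $\tau(q,\sigma)c(q)$ do not depend on $\beta$. If the last of these extended into $\beta$, the excess would be a common prefix of $\mathcal C$. Hence $\tau(q,\sigma)c(q)$ is a concatenation of blocks. Let $\tau'(q,\sigma)$ list their first states.

Replacing each state by its block maps the steps of $\tau'$ to those of $\tau$, and preserves tops and emptiness. So the two grammars define the same process, with the same $\lambda$. The set $\mathcal C$ contains $\mathrm{nil}$ or two stacks with different tops, so the new grammar is reduced. Also $\tau'(q,\sigma)=\mathrm{nil}$ implies $\tau(q,\sigma)=\mathrm{nil}$, so $E$ remains valid.

Every state is obtained from $q_0$ by a chain of at most $n-1$ nested rules, each leaving at most $b-1$ states below the next. Thus $|c(q)|\le(n-1)(b-1)$, which gives the bounds on length and duration. ∎

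### A.11 Proof of Theorem 3

**Data.** Let $p_1=\rho\eta/(2|A|)$ and $H=\lceil L/p_1\rceil$, and run Track with $\delta'=\delta/2$. A *triple* is a possible rule $(q,\sigma)$ together with a state, or $\mathrm{nil}$, that can lie directly below $q$. Each triple occurs in a uniform episode with probability at least $2p_1$. By Markov's inequality, it occurs in an episode of length at most $H$ with probability at least $p_1$.

Play batches of uniform episodes up to time $H$, starting a new batch after each abstention, until a batch is completed. There are at most $B+1$ batches, and each is an initial part of a fresh independent sequence of episodes. For a polynomial batch size, Hoeffding's inequality and a union bound over these sequences give the following with probability at least $1-\delta$.

- Track is sound, so the completed batch has correct labels and $\zeta$-accurate heights.
- Every triple occurs in one of its episodes that ended by time $H$.
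- Every pair $(q,a)$ is visited often enough that a fixed number of its first visits gives an empirical distribution with $\|\hat\theta(\cdot|q,a)-\theta(\cdot|q,a)\|_1\le\nu=\epsilon/(20bL^3)$.

**Rules.** The first label of an episode is $q_0$. We use only the episodes that ended. Each observed rule is initially *open* and has an empty word. It also has a cursor at time $t+1$ for each of its occurrences at a time $t$. We apply the following operations while possible.

1. Suppose all cursors of an open rule show the same label $q'$, and $\hat\ell(q')$ is defined. Append $q'$ to the word. Move each cursor from its time $i$ to the first $i'>i$ with $\hat y_{i'}\le\hat y_i-\hat\ell(q')+1/2$.
2. Suppose the cursors of an open rule $(q,\sigma)$ show two different labels, or one is at the end of its episode. Close the rule. Set $\hat\ell(q)=\hat y_t-\hat y_i$, for one occurrence $t$ with cursor $i$.

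We maintain three invariants. The word of each rule is a prefix of its value under $\tau$. Its cursors are at the moments when exactly this prefix has been removed. Every defined $\hat\ell(q)$ is within $2\zeta$ of $\ell(q)$.

If the prefix is proper, all cursors show its next state, so only Operation 1 can apply. The height is at least $y_i-\ell(q')+1$ until $q'$ and all the states derived from it are removed, and then it equals $y_i-\ell(q')$. Since $4\zeta<1/2$, each cursor moves to that moment.

If the prefix is complete, the cursors show what lay directly below $q$. The grammar is reduced and all triples occur, so Operation 2 applies and Operation 1 does not. Moreover $y_t-y_i=\ell(q)$. Thus the invariants are preserved, and the word of a closed rule is correct.

Order the states by the least number of steps in which they can be emptied. Each state has a possible rule that pushes only earlier states. By induction, $\hat\ell$ becomes defined everywhere, and then every rule is closed. Each rule needs at most $b+1$ operations.

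**Policy.** Form $\hat M_a$ and $\hat r_a$ from $\tau$ and $\hat\theta$. By (5),
$$\hat M_a\Lambda\le\Lambda-(1-bL\nu)\mathbf 1\le\Lambda-\tfrac12\mathbf 1 .$$
So the estimated Bellman operator preserves the set $0\le V\le2\Lambda$, and contracts at rate $1-1/(2L)$ in the weighted norm. In polynomial time, value iteration finds $\hat V$ in this set with Bellman residual at most $\nu$. Let $\pi$ be greedy for $\hat V$ in the estimated model.

Replacing $\hat\theta$ by $\theta$ changes each backup by at most $(1+2bL)\nu$. Hence
$$r_a+M_a\hat V\le\hat V+4bL\nu\mathbf 1\ \text{ for all }a,\qquad r_\pi+M_\pi\hat V\ge\hat V-4bL\nu\mathbf 1 .$$
The matrices $\Gamma$ of $\pi$ and of an optimal top policy are non-negative, with row sums at most $L$. Therefore $V_*(q)-V_\pi(q)\le8bL^2\nu\le\epsilon$ for every state $q$. Both values are additive along the stack, which gives the claimed bound. The agent can execute $\pi$ on every possible history because it knows $q_0$ and $\tau$. ∎
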